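# A SHORT PROOF OF THE SECOND ORDER EQUIVALENCE FOR BILINEAR FORMS OF THE ROBUST SHRINKAGE ESTIMATOR

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Kammoun, Couillet and Pascal showed that, when the dimension $N$ and the sample size grow proportionally, bilinear forms of any integer power of the robust shrinkage estimator of scatter lie within $N^{-1+\epsilon}$ of those of a regularized sample covariance matrix, uniformly in the shrinkage parameter. We give a short, self-contained proof, for arbitrarily rescaled Gaussian observations with bounded population covariance. It consists in writing down an approximate solution of the fixed-point equation and bounding its residual with the Gaussian Poincaré inequality. We assume that the normalizing constant $\gamma_N$ of the equivalent model decays, if at all, more slowly than every power of $N$. This is weaker than the lower bound used in the earlier proof, and we show that the theorem is false without it.

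## 1. INTRODUCTION

Adaptive detectors and beamformers depend on the noise covariance through a few bilinear forms of an estimate of it. When the noise is impulsive and the $n$ observations $x_1,\dots,x_n\in\mathbb C^N$ are few, a common choice is the shrinkage version [1] of Tyler's estimator, defined by

$$
\hat C_N(\rho)=(1-\rho)\frac1n\sum_{i=1}^n\frac{x_ix_i^*}{\frac1Nx_i^*\hat C_N^{-1}(\rho)x_i}+\rho I_N. \tag{1}
$$

This definition is implicit, which makes the fluctuations of such forms hard to study directly.

For $N$ and $n$ large and comparable, Couillet and McKay [2] showed that $\hat C_N(\rho)$ is close in spectral norm to an explicit matrix $\hat S_N(\rho)$ of the sample covariance type. Concentration results for such estimators under other distributions were later obtained in [3, 4]. The second order theorem of Kammoun, Couillet and Pascal [5, Theorem 2] goes further: $a^*\hat C_N^kb$ and $a^*\hat S_N^kb$ differ by $o(N^{-1+\epsilon})$.

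To our knowledge, the only detailed proof is the one in [6], written out for $k=-1$. It expresses $\hat C_N$ through $n$ implicit leave-one-out quadratic forms. These are compared first with a constant and then with explicit leave-one-out forms, each time by contradiction. A technical key lemma, proved in an appendix, controls the averages that remain.

In this paper we never estimate the implicit quadratic forms. We add an explicit correction to $\hat S_N$ and check that the result solves (1) up to $N^{-1+\epsilon}$. A single deterministic comparison then shows that it is equally close to $\hat C_N$. The averaging estimate needed for the check follows from one gradient bound and the fourth moments of the uniform law on the sphere. The same estimate then gives the theorem for every $k$. No leave-one-out resolvent, first order equivalence or Marčenko–Pastur theorem is used as an input.

Several ingredients have earlier sources. Our correction is a linearization of the refined weights of [5, 6], and Lemma 2 plays the part of their key lemma. Lemma 3 is a quantitative matrix form of the monotonicity and scaling argument of [2], which goes back to Yates [7]; see also the contraction argument of [3]. Combining Gaussian integration by parts with the Poincaré inequality is Pastur's method [8]. Estimates like Lemma 2 are known as fluctuation averaging [9], and our notation $\prec$ is adapted from that literature.

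Section 2 states and proves the theorem. Section 3 shows that neither its rate nor its non-degeneracy condition can be improved.

## 2. MAIN RESULTS

Let $x_i=\sqrt{\tau_i}\,z_i$ and $z_i=A_Nw_i$, where $w_1,\dots,w_n$ are independent standard circular Gaussian vectors of $\mathbb C^N$. The scalars $\tau_i>0$ are arbitrary, since they cancel in (1). The matrix $C_N=A_NA_N^*$ satisfies $\limsup\|C_N\|<\infty$ and $\frac1N\operatorname{tr}C_N=1$, and its empirical spectral distribution $\nu_N$ converges weakly to $\nu$. We let $N,n\to\infty$ with $c_N=N/n\to c\in(0,\infty)$.

Fix a small $\kappa>0$, and put $\rho_-=\kappa+\max(0,1-c^{-1})$ and $\mathcal R_\kappa=[\rho_-,1]$. For $\rho\in\mathcal R_\kappa$, define $\gamma_N(\rho)>0$ and $\hat S_N(\rho)$ by

$$
1=\int\frac{t\,\nu_N(dt)}{\gamma_N(\rho)\rho+(1-\rho)t},\qquad
\hat S_N(\rho)=\frac1{\gamma_N(\rho)}\frac{1-\rho}{1-(1-\rho)c_N}\frac1n\sum_{i=1}^nz_iz_i^*+\rho I_N. \tag{2}
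$$

**Assumption A.** For all large $N$, $\gamma_N(\rho)$ exists on $\mathcal R_\kappa$, and $\sup_{\rho\in\mathcal R_\kappa}1/\gamma_N(\rho)=O(N^\epsilon)$ for every $\epsilon>0$.

The statement in [5] lists no such condition, but the proof in [6] uses the stronger property that $\gamma_N$ stays away from zero. Section 3 shows that Assumption A holds whenever $\nu(\{0\})<\rho_-$, and that the conclusion below is false when it fails.

**Theorem 1.** *Under the above model and Assumption A, let $a,b\in\mathbb C^N$ be deterministic unit vectors. For every $k\in\mathbb Z$ and $\epsilon>0$,*

$$
\sup_{\rho\in\mathcal R_\kappa}N^{1-\epsilon}\left|a^*\hat C_N^k(\rho)b-a^*\hat S_N^k(\rho)b\right|\xrightarrow{\text{a.s.}}0.
$$

In particular, by Slutsky's lemma, the two forms have the same fluctuations at the scale $N^{-1/2}$.

**Normalization.** Let $Y=[y_1,\dots,y_n]=n^{-1/2}[z_1,\dots,z_n]$, and set

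$$
\ell=(1-\rho)c_N,\qquad \mu=c_N\rho\gamma_N(\rho)(1-\ell),\qquad s=\ell/\mu .
$$

Then $\hat S_N=\rho S$ with $S=I+sYY^*$. Moreover, $\rho M$ solves (1) if and only if $M$ is a fixed point of

$$
T(M)=I+\ell\sum_{i=1}^n\frac{y_iy_i^*}{y_i^*M^{-1}y_i}.
$$

For large $N$ we have $1-\ell\ge c\kappa/2$. Jensen's inequality in (2) gives $\gamma_N\le1$, so $\mu\le c_N$. By Assumption A, $s$ and $1/\mu$ are $O(N^\epsilon)$ for every $\epsilon>0$, uniformly in $\rho$.

We write $F\prec\delta_N$ if $(\mathbb E|F|^r)^{1/r}=O(N^\epsilon\delta_N)$ for all $r\ge1$ and $\epsilon>0$, uniformly in $\rho$ and in any indices. Such bounds can be added and, by Hölder's inequality, multiplied. They pass to maxima over $N^{O(1)}$ variables, because $\mathbb E\max_\alpha|F_\alpha|^r\le\sum_\alpha\mathbb E|F_\alpha|^r$ and $r$ is arbitrary. The letter $K$ denotes constants independent of $N$ and $\rho$.

**Gaussian tools.** We use four classical facts. All functions below are smooth, and they and their derivatives grow at most polynomially.

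- **(G1)** A real standard Gaussian $N\times n$ matrix has norm larger than $\sqrt N+\sqrt n+t$ with probability at most $e^{-t^2/2}$ [10, Theorem II.13].
- **(G2)** If $g$ is a real standard Gaussian vector and $r\ge1$, then $\mathbb E|f(g)-\mathbb Ef(g)|^r\le K_r\,\mathbb E\|\nabla f(g)\|^r$, with $K_r$ independent of the dimension [11, Theorem 2.2].
- **(G3)** If $y$ is centered circular Gaussian with covariance $\Gamma$ and $f$ takes row vectors as values, then $\mathbb E[yf(y)]=\Gamma\,\mathbb E[\partial f/\partial\bar y]$, where $(\partial f/\partial\bar y)_{\alpha\beta}=\partial f_\beta/\partial\bar y_\alpha$ (integration by parts).
- **(G4)** If $o$ is uniform on the unit sphere of $\mathbb C^m$ and $P,P'$ are $m\times m$ matrices, then Wick's formula gives
$$\mathbb E[(o^*Po)(o^*P'o)]=\frac{\operatorname{tr}P\operatorname{tr}P'+\operatorname{tr}PP'}{m(m+1)}.$$

By (G1), $L=1+\|Y\|+\sup_\rho s$ satisfies $L\prec1$. For a scalar, vector or matrix function $\Phi$ of $Y$, let $d\Phi(H)$ be its real derivative in the direction $H$, and put $|\nabla\Phi|=\sup_{\|H\|_F=1}\|d\Phi(H)\|_F$. Since $Y=n^{-1/2}A_N[w_1,\dots,w_n]$, (G2) gives, for scalar $F$,

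$$
|\nabla F|\prec\delta_N\quad\Longrightarrow\quad F-\mathbb EF\prec N^{-1/2}\delta_N. \tag{3}
$$

We have $\|S^{-1}\|\le1$, $dS(H)=s(HY^*+YH^*)$ and $d(S^{-1})=-S^{-1}(dS)S^{-1}$. Let $\Phi$ be a product of a fixed number of factors taken among $Y$, $Y^*$, $S^{\pm1}$ and deterministic matrices or vectors of norm at most one. The product rule and the inequality $\|PP'P''\|_F\le\|P\|\|P'\|_F\|P''\|$ give

$$
\|\Phi\|+|\nabla\Phi|\le KL^K\prec1. \tag{4}
$$

### 2.1. First order result

Define

$$
B=Y^*S^{-1}Y,\qquad \beta=\tfrac1n\operatorname{tr}B,\qquad e_j=B_{jj}-\mu .
$$

If all the $e_j$ vanished, $S$ would be a fixed point of $T$. We first measure their size.

**Lemma 1.** *We have $\beta-\mu\prec N^{-1}$ and $\max_j|e_j|\prec N^{-1/2}$.*

*Proof.* Let $\bar\beta=\mathbb E\beta$, which equals $\mathbb EB_{jj}$ by exchangeability. By (4), $|\nabla B_{jj}|\prec1$ and $|\nabla\beta|\le n^{-1/2}|\nabla B|\prec N^{-1/2}$. So (3) gives

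$$
B_{jj}-\bar\beta\prec N^{-1/2},\qquad\beta-\bar\beta\prec N^{-1}.
$$

It remains to show that $\bar\beta-\mu\prec N^{-1}$.

Apply (G3) to $y_j$, whose covariance is $C_N/n$, and to $f=y_j^*S^{-1}$, for which $\partial f/\partial\bar y_j=(1-sB_{jj})S^{-1}$. Summing over $j$,

$$
R:=\mathbb E[YY^*S^{-1}]=C_N\,\mathbb E[(1-s\beta)S^{-1}]. \tag{5}
$$

Put $\theta=1-s\bar\beta$, which is nonnegative because $sB\preceq I$. Since $\mathbb ES^{-1}=I-sR$, equation (5) reads

$$
(I+s\theta C_N)R=\theta C_N-sC_N\,\mathbb E[(\beta-\bar\beta)S^{-1}].
$$

The last term has norm $\prec N^{-1}$. Multiply by $(I+s\theta C_N)^{-1}$, whose norm is at most one, and take $\frac1n\operatorname{tr}$. As $\frac1n\operatorname{tr}R=\bar\beta$, we obtain

$$
\bar\beta-\varphi(\bar\beta)\prec N^{-1},\qquad\text{where}\quad
\varphi(x)=c_N\int\frac{(1-sx)t}{1+s(1-sx)t}\,\nu_N(dt).
$$

Now $1-s\mu=1-\ell$ and $s(1-\ell)=(1-\rho)/(\rho\gamma_N)$, so (2) gives $\varphi(\mu)=\mu$. The function $\varphi$ is nonincreasing on $\{x:sx\le1\}$, which contains $\mu$ and $\bar\beta$. Hence $|\bar\beta-\mu|\le|\bar\beta-\varphi(\bar\beta)|\prec N^{-1}$. $\square$

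### 2.2. Second order result

Weighted averages of the $e_j$ gain a further factor $N^{-1/2}$.

**Lemma 2.** *Fix $p,q\in\mathbb Z$. Take either $(u,v)=(a,b)$ and $J=\{1,\dots,n\}$, or $u=v=y_i$ and $J=\{1,\dots,n\}\setminus\{i\}$. Then*

$$
F=\sum_{j\in J}e_j\,(u^*S^py_j)(y_j^*S^qv)\prec N^{-1}.
$$

*Proof.* Let $m=|J|$, let $Y_J$ consist of the columns of $Y$ indexed by $J$, and put

$$
\xi=Y_J^*S^pu,\qquad\eta=Y_J^*S^qv,\qquad G=Y_J^*S^{-1}Y_J-\mu I_m .
$$

Then $F=\sum_{j\in J}\bar\xi_j\eta_jG_{jj}$, and (4) applies to $\xi$ and $\eta$. For a unitary matrix $O$, the substitution $Y_J\mapsto Y_JO$ preserves the law of $Y$ and leaves $S,u,v$ unchanged. Therefore

$$
(\xi,\eta,G)\ \text{ has the same law as }\ (O^*\xi,\,O^*\eta,\,O^*GO). \tag{6}
$$

*Fluctuation.* Taking $O=-I$ gives $\mathbb E\xi=0$, so $\max_j|\xi_j|\prec N^{-1/2}$ by (3) and (4). The product rule and the Cauchy–Schwarz inequality give

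$$
|\nabla F|\le\max_j|e_j|\,\big(|\nabla\xi|\,\|\eta\|+\|\xi\|\,|\nabla\eta|\big)+\max_j|\xi_j|\,\|\eta\|\,|\nabla B|\prec N^{-1/2}.
$$

By (3), $F-\mathbb EF\prec N^{-1}$.

*Mean.* In (6), take $O$ Haar distributed and independent of $Y$. Its columns $o_j$ are uniform on the sphere, so (G4) gives

$$
\mathbb EF=\mathbb E\sum_{j\in J}(o_j^*\eta\xi^*o_j)(o_j^*Go_j)=\frac{\mathbb E[\xi^*\eta\operatorname{tr}G+\xi^*G\eta]}{m+1}.
$$

Here $\operatorname{tr}G$ equals $n(\beta-\mu)$ or $n(\beta-\mu)-e_i$, so $\operatorname{tr}G\prec1$ by Lemma 1. Also $\|\xi\|,\|\eta\|,\|G\|\prec1$. Hence $\mathbb EF\prec N^{-1}$. $\square$

The next lemma is deterministic. It says that an approximate fixed point of $T$ is close to the exact one.

**Lemma 3.** *Let $y_1,\dots,y_n$ be nonzero, and let $\Sigma\succ0$ satisfy $\|T(\Sigma)-\Sigma\|\le\delta<1$. Then $T$ has a unique positive definite fixed point $M$, and $\|M-\Sigma\|\le\frac{\delta}{1-\delta}\|\Sigma\|$.*

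*Proof.* The map $T$ preserves the order $\preceq$, and $T(\lambda\Sigma)=\lambda T(\Sigma)+(1-\lambda)I$ for $\lambda>0$. Thus

$$
(1-\lambda-\lambda\delta)I\preceq T(\lambda\Sigma)-\lambda\Sigma\preceq(1-\lambda+\lambda\delta)I. \tag{7}
$$

Taking $\lambda=1/(1-\delta)$ shows that the iterates of $T$ started at $\Sigma/(1-\delta)$ decrease. They are bounded below by $I$, so they converge to a fixed point.

Let $M\succ0$ be any fixed point, and let $\lambda$ be the least number with $M\preceq\lambda\Sigma$. By (7),

$$
M=T(M)\preceq T(\lambda\Sigma)\preceq\lambda\Sigma+(1-\lambda+\lambda\delta)I .
$$

Minimality forces $1-\lambda+\lambda\delta\ge0$, that is, $\lambda\le1/(1-\delta)$. In the same way, the greatest $\lambda$ with $\lambda\Sigma\preceq M$ satisfies $1-\lambda-\lambda\delta\le0$. Hence $\Sigma/(1+\delta)\preceq M\preceq\Sigma/(1-\delta)$, which gives the bound. Applying it to a fixed point $\Sigma$, with $\delta=0$, gives uniqueness. $\square$

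**Proof of Theorem 1.** We write $\tilde O(\delta_N)$ for a scalar or matrix whose norm is almost surely $O(N^\epsilon\delta_N)$ for every $\epsilon>0$, uniformly in $\rho\in\mathcal R_\kappa$ and in the index $i$.

*Step 1: uniformity in $\rho$.* The variables $e_j$ and $F=\xi^*\operatorname{diag}(e_j)_{j\in J}\,\eta$ depend on $\rho$ only through the pair $(s,\mu)$, which lies in the rectangle $[0,\sup_\rho s]\times[0,c_N]$. As in (4), their partial derivatives in $s$ and $\mu$ are bounded on this rectangle by $KL^K$.

Choose $N^{O(1)}$ values of $\rho$ whose pairs form a $1/N$-net of the set of all pairs. The supremum over $\rho$ exceeds the maximum over the net by at most $KL^K/N$. So the bounds on $e_j$ and $F$ in Lemmas 1 and 2 hold for their suprema over $\rho$. Markov's inequality and the Borel–Cantelli lemma now give $L=\tilde O(1)$ and the following estimates. With

$$
\omega_i=-\frac{e_i}{\mu(1-\ell)},\qquad\Delta=s\sum_{i=1}^n\omega_iy_iy_i^*,
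$$

we have, for all fixed $p,q\in\mathbb Z$,

$$
\omega_i=\tilde O(N^{-1/2}),\qquad\sum_{j\ne i}|B_{ij}|^2\omega_j=\tilde O(N^{-1}),\qquad a^*S^p\Delta S^qb=\tilde O(N^{-1}). \tag{8}
$$

The middle estimate is Lemma 2 with $u=v=y_i$ and both exponents equal to $-1$. The rest of the proof is deterministic.

*Step 2: an approximate fixed point.* Let

$$
\Sigma=S+\Delta=I+s\sum_{i=1}^n(1+\omega_i)y_iy_i^* .
$$

By (8), $\Delta=\tilde O(N^{-1/2})$ and $\Sigma\succeq I$ for large $N$. Use the identity $\Sigma^{-1}=S^{-1}-S^{-1}\Delta S^{-1}+S^{-1}\Delta\Sigma^{-1}\Delta S^{-1}$, then (8), and then the relations $B_{ii}=\mu-\mu(1-\ell)\omega_i$ and $s\mu=\ell$:

$$
\begin{aligned}
y_i^*\Sigma^{-1}y_i&=B_{ii}-sB_{ii}^2\,\omega_i-s\sum_{j\ne i}|B_{ij}|^2\omega_j+\tilde O(N^{-1})\\
&=\mu-\mu(1-\ell)\omega_i-\mu\ell\,\omega_i+\tilde O(N^{-1})\\
&=\mu\big(1-\omega_i+\tilde O(N^{-1})\big).
\end{aligned}
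$$

It follows that $\ell/(y_i^*\Sigma^{-1}y_i)=s(1+\omega_i)+\tilde O(N^{-1})$. Thus $T(\Sigma)-\Sigma=YDY^*$, where $D$ is diagonal with entries $\tilde O(N^{-1})$.

The $y_i$ are almost surely nonzero, so Lemma 3 applies for all large $N$. It shows that (1) has a unique positive definite solution $\hat C_N=\rho M$, and that

$$
M=S+\Delta+\tilde O(N^{-1}). \tag{9}
$$

*Step 3: powers.* The case $k=0$ is trivial. Otherwise, telescoping gives

$$
M^k-S^k=\pm\sum_pM^p(M-S)S^{k-1-p}, \tag{10}
$$

with the sign $+$ and $0\le p\le k-1$ if $k>0$, and the sign $-$ and $k\le p\le-1$ if $k<0$. Both $M$ and $S$ are $\succeq I$ and $\tilde O(1)$, and $M-S=\tilde O(N^{-1/2})$. So (10) shows that $M^p-S^p=\tilde O(N^{-1/2})$ for every fixed $p\in\mathbb Z$. Substituting this and (9) into (10), and using (8),

$$
a^*(M^k-S^k)b=\pm\sum_pa^*S^p\Delta S^{k-1-p}b+\tilde O(N^{-1})=\tilde O(N^{-1}).
$$

Since $\hat C_N^k-\hat S_N^k=\rho^k(M^k-S^k)$ and $\kappa\le\rho\le1$, the theorem follows. $\square$

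**Remark.** Theorem 1 also holds for i.i.d. centered Gaussian $w_i$ with covariance $I_N$ that are not circular. Let $\Pi=\mathbb Ew_iw_i^T$, so that $\|\Pi\|\le1$. Only two formulas change.

- The right side of (5) gains the term $-\frac snA_N\Pi A_N^T\,\mathbb E[(Y^*S^{-1})^TY^*S^{-1}]$, whose norm is $\prec N^{-1}$.
- In (6), $O$ is taken real orthogonal. The real form of (G4) then gives $\mathbb EF=\mathbb E[\xi^*\eta\operatorname{tr}G+\xi^*(G+G^T)\eta]/(m+2)\prec N^{-1}$.

## 3. SHARPNESS OF THE RATE AND OF THE ASSUMPTION

This section is not needed for the proof of Theorem 1. We keep the circular model of Section 2 but do not impose Assumption A.

**Proposition 1.** *If $\nu(\{0\})<\rho_-$, then for large $N$, $\gamma_N$ exists and is bounded away from zero on $\mathcal R_\kappa$. In particular, Assumption A holds.*

*Proof.* By weak convergence, there are $t_0,\delta>0$ such that $\nu_N((t_0,\infty))\ge1-\rho_-+\delta$ for large $N$. The integral in (2) is continuous in $\gamma$ and decreases strictly to zero. At $\gamma=\delta t_0$, its integrand is at least $1/(\delta+1-\rho_-)$ for $t>t_0$, so the integral is at least one. Hence $\gamma_N(\rho)$ exists and is at least $\delta t_0$. $\square$

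A lower bound on the error comes from the fact that $\hat C_N$ ignores the overall scale of the data, whereas $\hat S_N$ does not.

**Proposition 2.** *Let $\rho_N\in\mathcal R_\kappa\setminus\{1\}$ be such that $\gamma_N(\rho_N)$ and, almost surely, $\hat C_N(\rho_N)$ are uniquely defined. Let $s_N$ be the corresponding value of $s$, and let $a$ be a unit eigenvector for the largest eigenvalue of $C_N$. Then, for every $t>0$,*

$$
\limsup_N\,\mathbb P\left(\big|a^*\hat C_N(\rho_N)a-a^*\hat S_N(\rho_N)a\big|\le\frac{t\,s_N}N\right)\le\frac{4t}{\kappa\sqrt c}.
$$

*Proof.* Let $W=[w_1,\dots,w_n]$. The variable $r=\|W\|_F^2/(Nn)$ is independent of $\Theta=W/\|W\|_F$. Since $Nn\,r$ is Gamma distributed with shape $Nn$, Stirling's bound shows that the density of $r$ is at most $\sqrt{Nn}$.

Both $\hat C_N$ and $\zeta=\|Y^*a\|^2/r$ are functions of $\Theta$, and $a^*\hat S_Na=\rho_N+\rho_Ns_N\zeta r$. As $\|C_N\|\ge1$, the law of large numbers gives $\mathbb P(\zeta\ge1/2)\to1$. Given $\Theta$ with $\zeta\ge1/2$, the event in question confines $r$ to an interval of length at most $4t/(\kappa N)$. Its conditional probability is therefore at most $4t/(\kappa\sqrt{c_N})$. $\square$

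For fixed $\rho<1$ we have $s_N\ge1-\rho$. So Theorem 1 cannot hold with $\epsilon=0$.

Suppose next that the matrices in Theorem 1 are defined but Assumption A fails. Then $\gamma_N(\rho_N)\le N^{-\delta}$ along a subsequence, for some $\delta>0$ and some $\rho_N\in\mathcal R_\kappa$. Equation (2) implies $\gamma_N\rho_N+(1-\rho_N)\|C_N\|\ge1$. Hence $1-\rho_N$ stays away from zero, and $s_N\ge(1-\rho_N)N^\delta$. By Proposition 2, the conclusion of Theorem 1 fails for $k=1$, $b=a$ and $\epsilon=\delta/2$.

This can happen with $C_N$ positive definite. Take $N$ even, $c=1/2$ and $\kappa=1/4$. Let half of the eigenvalues of $C_N$ equal $1/N$ and the others $2-1/N$. Then $\gamma_N$ exists, and so does $\hat C_N$ by [1]. At $\rho=1/4$, equation (2) gives $1\le\frac23+\frac2{N\gamma_N}$, that is, $\gamma_N\le6/N$.

Assumption A is thus exactly the condition under which the conclusion of [5, Theorem 2] holds for all $a$, $b$, $k$ and $\epsilon$.
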